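# On the leverage effect and the limits of spike estimation from noisy high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yao and Li showed that a spiked eigenvalue of a large integrated covariance matrix (ICV) can be recovered from noisy prices if it exceeds a phase transition threshold. They assume that the common volatility is independent of the price shocks. We show that the threshold disappears under even a weak leverage effect, and we determine the limits that replace it. We consider $p$ assets observed $n$ times, with a common diffusive volatility, a bounded ICV with $K$ separated spikes, a drift bounded in norm, and i.i.d. noise with bounded covariance and suitable fourth moments. Each spike has correlation of order $\rho$ with the volatility shocks. For $p\asymp\sqrt n$, all $K$ spikes, including subcritical ones, can be estimated consistently without knowledge of the bulk when $\rho n^{1/8}\to\infty$. This condition is necessary when $p/\sqrt n$ exceeds a constant. Above such a constant, the minimax rate is
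$$\min\{1,\ \rho^{-2}n^{-1/4}(p/\sqrt n)^{N/2}\},$$
where $N=2K$ if only the spikes carry leverage, and $N=2K+L$ if the bulk has $L$ known levels and may carry leverage too. In particular, a single spike that alone carries a fixed leverage is consistently estimable if and only if $p=o(n^{3/4})$. Without leverage, consistency fails once $p/\sqrt n$ exceeds a constant. The lower bounds hold even if the volatility path is observed.

## 1 Introduction

The large eigenvalues of an integrated covariance matrix describe the main sources of risk in a market. A standard setting for their study is Class $\mathcal C$ of Zheng and Li (2011), where the log-prices of $p$ assets follow
$$dX_t=\mu_t\,dt+\gamma_t\Lambda\,dW_t,\qquad t\in[0,1].$$
Here $W$ is a $p$-dimensional Brownian motion and $\gamma$ is a scalar volatility common to all assets. Then
$$\mathrm{ICV}=\zeta\Sigma,\qquad \zeta=\int_0^1\gamma_t^2\,dt,\qquad \Sigma=\Lambda\Lambda^\top .$$
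The prices are recorded with microstructure noise,
$$Y_i=X_{i/n}+\varepsilon_i,\qquad i=0,\dots,n.$$
Pre-averaging over windows of length $k$ reduces the noise and leaves $m=\lfloor n/(2k)\rfloor$ returns.

Shen, Yao and Li (2017) let the spectrum of the ICV consist of a bulk with limiting distribution $H$ and $K$ spikes $\alpha_1>\dots>\alpha_K$. They take $k$ of order at least $n^{2/3}$ and $p/m\to y$, so that $p=O(n^{1/3})$. Building on Bai and Yao (2012) and Xia and Zheng (2018), they estimate $\alpha_j$ consistently provided that
$$\psi'(\alpha_j)>0,\qquad \psi(\alpha)=\alpha+y\int\frac{t\alpha}{\alpha-t}\,dH(t). \tag{1}$$
This is the phase transition of Baik, Ben Arous and Péché (2005). Every fixed spike violates (1) when $y$ is large.

There are good reasons to regard a condition of this kind as unavoidable. For Gaussian samples with a flat bulk, a subcritical spike in an unknown direction cannot even be detected consistently (Onatski, Moreira and Hallin, 2013). See Dobriban (2017) for tests with a general bulk. Moreover, $n$ noisy prices carry the information of about $\sqrt n$ clean returns (Gloter and Jacod, 2001), which suggests that bounded spikes are lost when $p\gg\sqrt n$. General spectral norm bounds do not pass this barrier. For instance, the bound of Koike (2023) for continuous noiseless prices gives consistency when $p=o(n)$.

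However, Shen, Yao and Li make one simplification, their Assumption A3, which requires $\gamma$ and $W$ to be independent. This excludes the leverage effect, that is, the correlation between returns and changes in volatility. Zheng and Li (2011) and Xia and Zheng (2018) allow some leverage and show that it leaves the limiting spectrum unchanged. We show that it changes what can be learned about the spikes.

The reason is particular to Class $\mathcal C$. The cross-sectional mean of squared returns measures $\gamma_t^2$, up to fixed calibration constants, with error of order $p^{-1/2}$. Between neighbouring windows, $\gamma_t^2$ moves by about $m^{-1/2}$. When $p\gtrsim m$, the volatility shocks are therefore visible, and they act as a response variable correlated with the spikes.

The closest earlier work is that of Kong and Valiant (2018). In a regression with an observed response, they estimate forms $\beta^\top\Sigma^j\beta$ from fewer samples than dimensions, and they prove upper and lower bounds for estimating the unexplained variance. Our product statistics adapt their idea. Here the response must be extracted from the prices, and the targets are individual eigenvalues. We also need a lower bound with the exact order for each fixed number of moments, valid for the full noisy record. That outside information can help principal component analysis is also known: see Monasson (2016), Yoon and Jung (2024) and Swain, Ridout and Nemenman (2025). Our method needs only the prices. Multiplying a return by a difference of local variance estimates is the usual way to measure scalar leverage (Wang and Mykland, 2014; Aït-Sahalia et al., 2017).

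This paper makes two contributions. First, we construct estimators that do not need (1), and that work beyond $p\asymp\sqrt n$. Second, we prove matching lower bounds in the dimension, the noise level and the strength of the leverage. The lower bounds use moment matching, in the tradition of Lepski, Nemirovski and Spokoiny (1999), through an expansion for mixtures of Gaussian matrices (Lemma 3).

Section 2 gives the model, the two theorems and the estimators. Section 3 derives the critical dimensions and the critical leverage, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 A spiked model with leverage

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $v_i$. The spikes of the ICV are $\alpha_j=\zeta\lambda_j$, $j\le K$. The eigenvectors are unknown, as in the randomly rotated design of Shen, Yao and Li. Throughout, $X_0=0$ and $p=p_n\to\infty$.

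Fix $C_0\ge3$. We assume the following.

**C1.** For a standard Brownian motion $B$, we have $d(\gamma_t^2)=\upsilon_t\,dt+\xi_t\,dB_t$. The processes $\gamma>0$, $\upsilon$ and $\xi$ are adapted functionals of $B$ that do not depend on $n$. All of $\gamma$, $1/\gamma$, $|\upsilon|$ and $|\xi|$ are at most $C_0$. The process $\xi$ is continuous, and $\int_0^1\gamma_t\xi_t\,dt\ne0$ almost surely.

**C2.** For a vector $b\in\mathbb R^p$ and a standard Brownian motion $W'$ independent of $B$,
$$\Lambda W_t=bB_t+\Omega^{1/2}W'_t,\qquad \Omega=\Sigma-bb^\top .$$

**C3.** The drift is progressively measurable with respect to $(B,W')$, and $|\mu_t|\le C_0$.

**C4.** We have $\varepsilon_i=\eta e_i$ with $\eta=\eta_n\in[0,1]$. The $e_i$ are i.i.d., centred and independent of $(B,W')$. They satisfy $E(a^\top e_i)^4\le C_0|a|^4$ for all $a$, and $\operatorname{Var}|e_i|^2\le C_0p$.

An example for C1 is $\gamma_t^2=2+\tanh B_t$. We call $b$ the *leverage vector*. The correlation between the $j$th principal component and the volatility shocks is $b^\top v_j/\sqrt{\lambda_j}$, and $b=0$ gives Assumption A3.

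Conditions C3 and C4 are stronger than the coordinatewise conditions of Shen, Yao and Li. They keep the drift and the noise from forming spikes of their own. For a well-conditioned $\Sigma$, C3 says that the maximal Sharpe ratio is bounded.

The shortest window we use, and the corresponding effective sample size, are
$$k_*=\max\{2,\lceil\eta\sqrt n\rceil\},\qquad m_*=\lfloor n/(2k_*)\rfloor\asymp\min\{n,\sqrt n/\eta\}.$$

Fix $K\ge1$ and $c_0\in(0,1)$, and let $\rho=\rho_n\in[0,1]$. The class $\mathcal P$ consists of the pairs $(\Sigma,b)$ with
$$c_0I\preceq\Omega\preceq\Sigma\preceq c_0^{-1}I,\qquad |b|\le\rho,$$
$$\lambda_j-\lambda_{j+1}\ge c_0,\qquad (b^\top v_j)^2\ge c_0\rho^2\qquad(j\le K).$$
We also use two subclasses.

- In $\mathcal P_0$, only the spikes carry leverage: $b\in\operatorname{span}(v_1,\dots,v_K)$. The bulk is arbitrary.
- In $\mathcal P(\Gamma)$, the bulk may carry leverage, but it lies near a given compact set $\Gamma\subset(0,\infty)$ with $\min\Gamma\le1\le\max\Gamma$. Precisely,
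$$\lambda_K\ge\max\Gamma+c_0,\qquad \max_{i>K}\operatorname{dist}(\lambda_i,\Gamma)\le m_*^{-1/2},\qquad |p^{-1}\operatorname{tr}\Sigma-1|\le m_*^{-1/2}.$$

The trace condition is the usual normalization in Class $\mathcal C$, with a small tolerance. For an integer $N\geq1$, put
$$r_N=\min\Big\{1,\ \frac1{\rho^2\sqrt m}\Big(\frac pm\Big)^{N/2}\Big\},$$
with $r_N=1$ if $\rho=0$.

**Theorem 1.** *Assume C1–C4 and $\rho>0$. Take any window $k\ge k_*$ such that $m\to\infty$ and $m=O(p)$. There are estimators with the following properties, uniformly over the stated class and over the drift and the noise law.*

1. *If $r_N\to0$ for every fixed $N$, then $\max_{j\le K}|\hat\alpha_j-\alpha_j|=o_P(1)$ on $\mathcal P$.*
2. *On $\mathcal P_0$, $\max_{j\le K}|\hat\alpha_j-\alpha_j|=O_P(r_{2K})$.*
3. *On $\mathcal P(\Gamma)$, where $\Gamma$ has $L$ points, $\max_{j\le K}|\hat\alpha_j-\alpha_j|=O_P(r_{2K+L})$.*

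*The estimators use only the prices, the window, the constants $K,c_0,C_0$ and, in part 3, the set $\Gamma$.*

Part 1 covers the windows of Shen, Yao and Li. For fixed $\rho$ it applies at every aspect ratio $y$, whether or not (1) holds. The next theorem shows that, with the window $k_*$ and $p/m_*$ large, none of the three parts can be improved.

**Theorem 2.** *Assume C1 and C2, with $\mu=0$ and $\varepsilon_i\sim N(0,\eta^2I)$ in C4. Put $m=m_*$. Let $\Gamma$ have at least $L\ge0$ points, and let $c_0$ be small enough in terms of $K$, $\min\Gamma$ and $\max\Gamma$. There are constants $c,y_0>0$ such that, for all large $n$, all $p\ge y_0m_*$, all $\rho\in[0,1]$ and each $j\le K$,*
$$\inf_{\hat\alpha}\ \sup_{(\Sigma,b)\in\mathcal P(\Gamma)}P\big(|\hat\alpha-\alpha_j|\ge c\,r_{2K+L}\big)\ge\frac14 .$$
*The infimum includes estimators that observe the paths of $B$ and $\gamma$. For $L=0$, the supremum may be restricted to $\mathcal P_0\cap\mathcal P(\Gamma)$.*

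We now describe the estimators. They are based on the spectral measure of the ICV in the direction of the leverage vector, and on its moments:
$$\nu=\sum_{i=1}^p\frac{(b^\top v_i)^2}{|b|^2}\,\delta_{\zeta\lambda_i},\qquad M_j=\int x^j\,d\nu=\zeta^j\,\frac{b^\top\Sigma^jb}{|b|^2}.$$
A spike has mass $1/p$ in the empirical spectral distribution, but mass at least $c_0$ in $\nu$.

Let $\ell=2k/n$. For $i\le m$, define
$$x_i=\sqrt{\frac3\ell}\ \frac1k\sum_{s=0}^{k-1}\big(Y_{(2i-1)k+s}-Y_{(2i-2)k+s}\big),\qquad \tilde x_i=\sqrt{\frac3{k\ell}}\,\big(Y_{(2i-2)k+1}-Y_{(2i-2)k}\big),$$
and $q_i=|x_i|^2/p$. Thus $x_i$ is a scaled pre-averaged return, $\tilde x_i$ has the same noise covariance, and $q_i$ is a proxy for the volatility.

To estimate $M_j$ for $j\ge1$, put $m'=\lfloor m/(j+6)\rfloor$ and $I_s=\{s+(j+6)i:0\le i<m'\}$. Set
$$\hat b_1=\frac1{m'\sqrt\ell}\sum_{i\in I_2}(q_{i+1}-q_{i-1})x_i,\qquad \hat b_2=\frac1{m'\sqrt\ell}\sum_{i\in I_5}(q_{i+1}-q_{i-1})x_i,$$
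$$S_l=\frac1{(1-k^{-2})m'}\sum_{i\in I_{6+l}}(x_ix_i^\top-\tilde x_i\tilde x_i^\top),\qquad l=1,\dots,j.$$
These $j+2$ statistics use disjoint blocks of data. Our moment estimator is
$$\hat M_j=\frac{\hat b_1^\top S_j\cdots S_1\hat b_2}{\hat b_1^\top\hat b_2}. \tag{2}$$
We set $\hat M_j=0$ if (2) is undefined, and $\hat M_0=1$. We also let $\hat\zeta=p^{-1}\operatorname{tr}S_1$, computed with $j=1$.

For part 1, put $c_1=c_0/C_0^2$. Let $\mathcal N$ be the set of probability measures on $[0,1/c_1]$ whose $K$ largest support points are atoms of mass at least $c_1$, each at distance at least $c_1$ from the rest of the support. Then $\nu\in\mathcal N$. We choose $\hat\nu\in\mathcal N$ to minimize
$$\sum_{j\ge1}2^{-j}\min\Big\{1,\Big|\hat M_j-\int x^j\,d\hat\nu\Big|\Big\}, \tag{3}$$
and take its $K$ largest atoms as the estimates.

For parts 2 and 3 we use Prony's method. Let $\Pi(x)=1$ in part 2, and $\Pi(x)=\prod_{\sigma\in\Gamma}(x-\zeta\sigma)$ in part 3. Define
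$$H_s=\Big(\int x^{i+i'+s}\,\Pi(x)\,d\nu(x)\Big)_{0\le i,i'<K},\qquad s=0,1.$$
Form $\hat H_s$ by substituting $\hat M_j$ for $M_j$ and $\hat\zeta$ for $\zeta$. The estimates are the ordered roots of
$$\det(\hat H_1-x\hat H_0)=0, \tag{4}$$
truncated to $[0,1/c_1]$. They are set to zero if $\hat H_0$ is not positive definite. For one spike in part 2, this is simply the truncation of $\hat b_1^\top S_1\hat b_2/\hat b_1^\top\hat b_2$.

## 3 Comparison of models with and without leverage

Call the spikes *estimable* on a class if some estimator is consistent in probability, uniformly over that class and over C3 and C4.

**Corollary 1.** *Assume C1 and C2, with $c_0$ sufficiently small and $y_0$ sufficiently large.*

(a) *If $\rho=0$ and $p\ge y_0m_*$, the spikes are not estimable, even on $\mathcal P(\{1\})$.*

(b) *If $y_0m_*\le p=O(m_*)$, they are estimable on $\mathcal P$ if and only if $\rho\,m_*^{1/4}\to\infty$. The same holds on $\mathcal P_0$.*

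(c) *Let $\rho>0$ be fixed. On $\mathcal P_0$, they are estimable if and only if $p=o(m_*^{1+1/(2K)})$. On $\mathcal P(\Gamma)$ with $L$ points, they are estimable if and only if $p=o(m_*^{1+1/(2K+L)})$. On $\mathcal P$, and on $\mathcal P(\Gamma)$ with $\Gamma$ infinite, they are estimable if and only if $\limsup\log p/\log m_*\le1$.*

*Proof.* For sufficiency, apply Theorem 1 with $k=\max\{k_*,\lceil n/(2p)\rceil\}$, so that $m\asymp\min\{m_*,p\}$. For necessity, apply Theorem 2 along a subsequence on which the rate stays away from zero. Use $L=0$ in (a), in (b) and for $\mathcal P_0$. If $\Gamma$ is infinite and $p\ge m_*^{1+\delta}$ along a subsequence, use any $L>1/\delta$. Finally, $\mathcal P$ contains $\mathcal P([1/2,2])$. ∎

Table 1 lists the cases of (c) for a single spike.

**Table 1.** Necessary and sufficient conditions for estimating one spike with fixed leverage.

| Leverage | Bulk | Fixed noise level | No noise |
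|---|---|---|---|
| On the spike only | Unknown | $p=o(n^{3/4})$ | $p=o(n^{3/2})$ |
| On spike and bulk | Flat | $p=o(n^{2/3})$ | $p=o(n^{4/3})$ |
| On spike and bulk | $L$ known levels | $p=o(n^{(L+3)/(2L+4)})$ | $p=o(n^{(L+3)/(L+2)})$ |
| On spike and bulk | Unknown | $p\le n^{1/2+o(1)}$ | $p\le n^{1+o(1)}$ |

At a fixed noise level, (a) says that independence confines the dimension to $O(\sqrt n)$. Part (b) says that the obstruction at $p\asymp\sqrt n$ is removed by any correlation of larger order than $n^{-1/8}$. If $\rho$ is fixed and $p\asymp\sqrt n$, parts 2 and 3 of Theorem 1 give the rate $n^{-1/4}$. A subcritical spike is then estimated at the optimal rate for the volatility of a single noisy asset (Gloter and Jacod, 2001).

The exponents have a simple interpretation. The measure $|b|^2\nu$ has $N=2K+L$ unknowns, namely $K$ locations and $K+L$ masses. They are determined by $N$ moments, and each moment is harder to estimate than the previous one by a factor $\sqrt{p/m}$.

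## 4 Conclusions

Under C1–C4, independence between volatility and price shocks is a substantive restriction on spike estimation. A vanishing amount of leverage removes the threshold. A fixed amount raises the admissible dimension by a power of $n$, provided that the leverage lies on the spikes or the bulk has finitely many known levels. The rates are optimal when $p/m_*$ exceeds a constant, and observing the volatility would not improve them.

Several questions remain. We have not determined the constants in the minimax risk or the smallest admissible $y_0$. The results are asymptotic, and we have not studied the estimators numerically. We also keep the spikes bounded, as Shen, Yao and Li do, so a dominant market factor accompanied by weak factors is not covered.

## Appendix A. Proof of Theorem 1

In this appendix, all stochastic orders are uniform over $\mathcal P$, C3 and C4.

**Lemma 1.** *For each fixed $j\ge1$, $\min\{1,|\hat M_j-M_j|\}=O_P(r_{j+1})$. Moreover, $\hat\zeta=\zeta\,p^{-1}\operatorname{tr}\Sigma+O_P(m^{-1/2})$.*

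*Proof.* **Step 1: removing the drift.** The process $\gamma_t^{-1}\Omega^{-1/2}\mu_t$ is bounded in norm. Girsanov's theorem, applied to $W'$, gives a measure $P_0$ under which the model has zero drift and the laws of $B$ and the noise are unchanged. The density $dP/dP_0$ has a bounded second moment under $P_0$, so $P(A)\le CP_0(A)^{1/2}$ for every event $A$. We may therefore take $\mu=0$.

**Step 2: conditional moments.** Let $J_i=[(i-1)\ell,i\ell]$, and note that $\ell\asymp1/m$. The signal parts of $x_i$ and $\tilde x_i$ are $\int\phi_i\,dX$ and $\int\tilde\phi_i\,dX$. Here $\phi_i$ and $\tilde\phi_i$ are nonnegative step functions on $J_i$, translates of $\phi_1$ and $\tilde\phi_1$. Summing the triangular weights gives
$$\int\phi_i=\frac{\sqrt{3\ell}}2,\qquad \int\phi_i^2=\omega:=1+\frac1{2k^2},\qquad \int\tilde\phi_i^2=\frac3{2k^2}. \tag{A1}$$

Write $E_B$ and $\operatorname{Var}_B$ for moments given $B$. Given $B$, the pairs $(x_i,\tilde x_i)$ are independent, and
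$$x_i=z_ib+g_i+\bar e_i,\qquad z_i=\int\phi_i\gamma\,dB,\qquad g_i\sim N(0,w_i\Omega),\qquad w_i=\int\phi_i^2\gamma^2\,dt.$$
The noise term is $\bar e_i=\sum_s\tau_se_s$, with $\sum_s\tau_s^2=3\eta^2n/k^2\le3$. The same decomposition holds for $\tilde x_i$, with $\tilde z_i$, $\tilde w_i$ and the same noise covariance. By Burkholder's inequality, $z_i$ and $\tilde z_i$ have bounded moments of every order.

For a unit vector $a$, C4 yields
$$E_B(a^\top x_i)^4\le C(1+z_i^4),\qquad E_B(a^\top\tilde x_i)^4\le C(1+\tilde z_i^4). \tag{A2}$$
It also yields
$$\operatorname{Var}|\bar e_i|^2=\sum_s\tau_s^4\operatorname{Var}|e_1|^2+2\sum_{s\ne s'}\tau_s^2\tau_{s'}^2\|\operatorname{Cov}e_1\|_F^2\le Cp.$$
The other random terms in $|x_i|^2$ are $|g_i|^2$, $2g_i^\top\bar e_i$ and $2z_ib^\top(g_i+\bar e_i)$. Their conditional variances are at most $Cp$, $Cp$ and $Cz_i^2$. Hence
$$E_Bq_i=\frac{\operatorname{tr}\Omega}p\,w_i+\frac{|b|^2}p\,z_i^2+\text{const},\qquad \operatorname{Var}_Bq_i\le\frac{C(1+z_i^2)}p, \tag{A3}$$
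where the constant does not depend on $i$.

**Step 3: the leverage statistics.** Put $D_i=(w_{i+1}-w_{i-1})/\sqrt\ell$. Since $\phi_{i+1}$ is $\phi_{i-1}$ shifted by $2\ell$,
$$D_i=\ell^{-1/2}\int h_i(s)\,d(\gamma_s^2),\qquad h_i(s)=\int\phi_{i-1}(t)^2\,1\{t<s\le t+2\ell\}\,dt.$$
The function $h_i$ takes values in $[0,\omega]$, equals $\omega$ on $J_i$, and vanishes outside $J_{i-1}\cup J_i\cup J_{i+1}$. So $D_i=D_i'+O(\sqrt\ell)$, where $D_i'=\ell^{-1/2}\int h_i\xi\,dB$ has bounded moments of every order.

Along $I_2$, and along $I_5$, the variables
$$D_i'z_i-\omega\ell^{-1/2}\int\phi_i\gamma\xi\,dt$$
are martingale differences with bounded variance. By (A1) and the continuity of $\gamma\xi$, the average of $D_iz_i$ over either set is
$$\frac{\sqrt3}2\,\omega\int_0^1\gamma_t\xi_t\,dt+o_P(1).$$
Conditional independence and (A3) now give, for $s=1,2$,
$$E_B\hat b_s=\kappa_sb,\qquad \kappa_s=\frac{\operatorname{tr}\Omega}p\,\frac{\sqrt3}2\,\omega\int_0^1\gamma_t\xi_t\,dt+o_P(1). \tag{A4}$$
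The terms $z_{i\pm1}^2|b|^2/p$ contribute only $O_P(1/(p\sqrt\ell))=o_P(1)$ to $\kappa_s$. By C1, both $\kappa_s$ and $1/\kappa_s$ are $O_P(1)$.

Because $p\ell$ is bounded below, (A3) also gives
$$\ell^{-1}E_B(q_{i+1}-q_{i-1})^2\le C(1+D_i^2+z_{i-1}^4+z_{i+1}^4).$$
The summands of $\hat b_s$ are conditionally independent, as are those of $S_l$. Together with (A2), this shows that for all unit vectors $a,a'$,
$$\operatorname{Var}_B(a^\top\hat b_s)\le V/m,\qquad \operatorname{Var}_B(a^\top S_la')\le V/m, \tag{A5}$$
where $V$ is a function of $B$ alone with bounded mean.

**Step 4: the covariance statistics.** The noise covariances cancel in $S_l$, so $E_BS_l=\bar w\,\Omega+\bar z\,bb^\top$. Here $\bar w$ and $\bar z$ are the averages over $I_{6+l}$ of
$$\frac{w_i-\tilde w_i}{1-k^{-2}}\qquad\text{and}\qquad\frac{z_i^2-\tilde z_i^2}{1-k^{-2}}.$$
By (A1), $\int(\phi_i^2-\tilde\phi_i^2)=1-k^{-2}$. Since $E(\gamma_t^2-\gamma_s^2)^2\le C|t-s|$, it follows that $\bar w=\zeta+O_P(m^{-1/2})$. Also, $\bar z-\bar w$ is an average of martingale differences with bounded variance. Therefore
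$$\|E_BS_l-\zeta\Sigma\|=O_P(m^{-1/2}). \tag{A6}$$
By (A5) and the triangle inequality, $\operatorname{Var}_B\hat\zeta\le V/m$. This proves the claim about $\hat\zeta$.

**Step 5: products.** Let $\hat u_0=\hat b_2$ and $\hat u_l=S_l\hat u_{l-1}$. Put $s_l^2=\sup_{|a|=1}\operatorname{Var}_B(a^\top\hat u_l)$. By conditional independence, the law of total variance and (A5),
$$s_l^2\le\|E_BS_l\|^2s_{l-1}^2+\frac Vm\big(|E_B\hat u_{l-1}|^2+p\,s_{l-1}^2\big).$$
By induction, $s_l^2=O_P(m^{-1}(p/m)^l)$. One more step of the same kind, with $\hat b_1^\top$ in place of $S_l$, gives
$$\operatorname{Var}_B(\hat b_1^\top\hat u_l)=O_P\big(m^{-1}(p/m)^{l+1}\big).$$
Using (A4), (A6) and $|b|^2\ge c_0\rho^2$, we obtain
$$\frac{\hat b_1^\top\hat u_l}{\kappa_1\kappa_2|b|^2}=M_l+O_P\big(\rho^{-2}m^{-1/2}(p/m)^{(l+1)/2}\big).$$
Denote the errors for $l=j$ and $l=0$ by $R_j$ and $R_0$. Then $\hat M_j=(M_j+R_j)/(1+R_0)$. Treating $|R_0|\le1/2$ and $|R_0|>1/2$ separately, we find $\min\{1,|\hat M_j-M_j|\}\le C(|R_j|+|R_0|)$. ∎

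*Proof of Theorem 1.* For part 1, parametrize a measure in $\mathcal N$ by its $K$ largest atoms, their masses, and the remaining measure with the weak topology. This parameter set is compact, and its map onto $\mathcal N$ is continuous and injective. So $\mathcal N$ is compact, and the $K$ largest atoms are uniformly continuous functions on it.

On a compact interval, the distance between moment sequences used in (3) metrizes weak convergence. By Lemma 1, criterion (3) is $o_P(1)$ at the true $\nu$. It is then $o_P(1)$ at $\hat\nu$ too. The triangle inequality and uniform continuity prove part 1.

For parts 2 and 3, let $N=2K+L$, with $L=0$ in part 2. In part 2, $\nu$ has no mass on the bulk. In part 3, $\Pi=O(m^{-1/2})$ on the bulk. In both cases,
$$H_s=\mathsf V\operatorname{diag}\big(\nu(\{\alpha_j\})\,\Pi(\alpha_j)\,\alpha_j^s\big)_{j\le K}\mathsf V^\top+O(m^{-1/2}),$$
where $\mathsf V=(\alpha_j^i)_{0\le i<K,\,j\le K}$ is a Vandermonde matrix. Call the leading terms $H_s^\circ$. The separation conditions give $H_0^\circ\succeq cI$, and the eigenvalues of $(H_0^\circ)^{-1/2}H_1^\circ(H_0^\circ)^{-1/2}$ are exactly $\alpha_1,\dots,\alpha_K$.

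By Weyl's inequality, the roots of (4) are Lipschitz functions of $(\hat H_0,\hat H_1)$ within a fixed distance of $(H_0^\circ,H_1^\circ)$. Outside that neighbourhood, the truncation keeps the error bounded. The matrices involve only moments of order at most $N-1$. Hence
$$\max_j|\hat\alpha_j-\alpha_j|\le C\Big(m^{-1/2}+L\,|\hat\zeta-\zeta|+\sum_{j<N}\min\{1,|\hat M_j-M_j|\}\Big).$$
By Lemma 1, this is $O_P(r_N)$. ∎

## Appendix B. Proof of Theorem 2

We move the spikes along a path that preserves the moments of $|b|^2\nu$ of orders $0,\dots,N-2$, and we randomize the eigenvectors. Two lemmas show that the law of the data changes slowly along this path.

Let $\theta\in\mathbb R^n$, let $\Phi$ be an $n\times n$ matrix, and let $\bar m$ and $d$ be positive integers with
$$0\preceq\Phi\preceq I,\qquad \operatorname{tr}\Phi\le\bar m,\qquad |\theta|^2\le\bar m,\qquad \bar m\le d. \tag{B1}$$
Put $\epsilon=\sqrt{\bar m/d}$. For an $n\times d$ matrix variable $T$, write
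$$h=T^\top\theta,\qquad Q=T^\top\Phi T/d.$$

We use the following result of Koltchinskii and Lounici (2017). If $\hat\Xi$ is the empirical second moment matrix of $d$ independent $N(0,\Xi)$ vectors and $\mathbf r=\operatorname{tr}\Xi/\|\Xi\|$, then for $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\hat\Xi-\Xi\|\le C\|\Xi\|\Big(\sqrt{\frac{\mathbf r+x}d}+\frac{\mathbf r+x}d\Big). \tag{B2}$$

**Lemma 2.** *Assume (B1). Let $f$ be a Gaussian density on $\mathbb R^{n\times d}$ with covariance at least $c_2I$. For unit vectors $u,u'\in\mathbb R^d$ and $0\le j\le\bar m$, the following bounds hold, with $C$ depending only on $c_2$.*

| Polynomial $P(T)$ | Bound on the $L^1$ norm of $P(-\nabla)f$ |
|---|---|
| $h^\top Q^jh/d$ | $C^{j+1}\sqrt{\bar m}\,\epsilon^{j+1}$ |
| $h^\top Q^ju$ | $C^{j+1}\sqrt{\bar m}\,\epsilon^{j}$ |
| $d\,u^\top Q^{j+1}u'$ | $C^{j+1}\sqrt{\bar m}\,\epsilon^{j}$ |
| $\operatorname{tr}Q^{j+1}$ | $C^{j+1}\epsilon^{j+1}$ |

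*Proof.* Let $P=\sum_{\mathbf i}c_{\mathbf i}T^{\mathbf i}$ be homogeneous of degree $q\ge1$, and put $\|P\|_*^2=\sum_{\mathbf i}c_{\mathbf i}^2\,\mathbf i!$. This equals $q!$ times the squared Euclidean norm of the symmetric coefficient tensor of $P$. For a standard Gaussian density $f$, orthogonality of Hermite polynomials gives $\int(P(-\nabla)f)^2/f=\|P\|_*^2$. Whitening a general $f$ multiplies the tensor norm by at most $c_2^{-q/2}$. By Cauchy–Schwarz,
$$\|P(-\nabla)f\|_1\le c_2^{-q/2}\|P\|_*. \tag{B3}$$

Now let $T=(G+\mathrm iG')/\sqrt2$, where $G$ and $G'$ are independent standard Gaussian matrices. Distinct monomials in $T$ are orthogonal and $E|T^{\mathbf i}|^2=\mathbf i!$. Hence
$$\|P\|_*^2=E|P(T)|^2=q^{-1}E\|\nabla P(T)\|_F^2. \tag{B4}$$

Let $\Psi=(\Phi^{1/2},\theta/\sqrt{\bar m})$. This $n\times(n+1)$ matrix has $\|\Psi\|^2\le2$ and $\|\Psi\|_F^2\le2\bar m$. Put $\mathsf X=\Psi^\top T/\sqrt d$ and $\mathsf W=\mathsf X\mathsf X^\top$, where the transpose involves no conjugation. Let $\mathsf e$ be the last basis vector of $\mathbb R^{n+1}$, and let $\mathsf P=I-\mathsf e\mathsf e^\top$. Then $Q=\mathsf X^\top\mathsf P\mathsf X$ and $h=\sqrt{\bar md}\,\mathsf X^\top\mathsf e$. The four polynomials become
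$$\bar m\,\mathsf e^\top(\mathsf{WP})^j\mathsf W\mathsf e,\qquad \sqrt{\bar md}\,\mathsf e^\top(\mathsf{WP})^j\mathsf Xu,\qquad d\,(\mathsf Xu)^\top\mathsf P(\mathsf{WP})^j\mathsf Xu',\qquad \operatorname{tr}(\mathsf{WP})^{j+1}. \tag{B5}$$

With $G_\pm=(G\pm G')/\sqrt2$, we have
$$2TT^\top=(GG^\top-G'G'^\top)+\mathrm i\,(G_+G_+^\top-G_-G_-^\top).$$
So the real and imaginary parts of $2\mathsf W$ are differences of sample covariance matrices with the same mean $\Psi^\top\Psi$. Define
$$\Theta=1+\|\mathsf X\|+\epsilon^{-1}\big(\|\mathsf W\|+|\mathsf Xu|+|\mathsf Xu'|\big).$$
Apply (B2) to bound $\|\mathsf X\|$ and $\|\mathsf W\|$, and Gaussian concentration to bound $|\mathsf Xu|$ and $|\mathsf Xu'|$. This gives $(E\Theta^s)^{1/s}\le C$ for $1\le s\le6\bar m$.

In (B5), each factor $\mathsf W$, $\mathsf Xu$ or $\mathsf Xu'$ has norm at most $\epsilon\Theta$. Differentiate in a complex direction $\dot T$ with $\|\dot T\|_F=1$. The derivative of $\mathsf X$ has spectral norm at most $\sqrt{2/d}$, and nuclear norm at most $\|\Psi\|_F/\sqrt d\le\sqrt2\epsilon$. So each differentiated factor has norm at most $C\Theta/\sqrt d$, and the derivative of $\mathsf W$ has nuclear norm at most $C\epsilon\Theta$.

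By the product rule, the four gradients have norm at most $C(j+2)\Theta^{j+2}$ times
$$\bar m\,\epsilon^j/\sqrt d,\qquad \sqrt{\bar m}\,\epsilon^j,\qquad \sqrt d\,\epsilon^{j+1},\qquad \epsilon^{j+1},$$
respectively. Since $2j+4\le6\bar m$, the lemma follows from (B3) and (B4). ∎

Next we define a prior on matrices $U=(u_1,\dots,u_r)\in\mathbb R^{d\times r}$. Let $\varphi$ be the density under which the columns are independent $N(0,I/d)$. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $[0,2r(r+1)]$ and to zero beyond $4r(r+1)$. Set
$$\chi(U)=\chi_0\big(d\,\|U^\top U-I\|_F^2\big),\qquad \pi(dU)=\mathcal Z^{-1}\chi(U)\varphi(U)\,dU.$$
Under $\varphi$, $E\|U^\top U-I\|_F^2=r(r+1)/d$. So the normalizing constant satisfies $\mathcal Z\ge1/2$. On the support of $\chi$,
$$\|U^\top U-I\|_F\le C/\sqrt d,\qquad \|\nabla\chi\|_F\le C\sqrt d. \tag{B6}$$

For a vector $\beta\in\mathbb R^r$ and a symmetric $r\times r$ matrix $A$, let $f_{\beta,A,U}$ be the Gaussian density on $\mathbb R^{n\times d}$ with
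$$\text{mean }\ \theta(U\beta)^\top,\qquad\text{covariance }\ I+\Phi\otimes UAU^\top. \tag{B7}$$

**Lemma 3.** *Assume (B1) and $\rho\in[0,1]$. Let $\beta(s)$ and $A(s)=\operatorname{diag}(a_l(s))$ be continuously differentiable, with*
$$a_l\ge-1+1/C_1,\qquad |a_l|+|\dot a_l|\le C_1,\qquad |\beta_l|+|\dot\beta_l|\le C_1\rho.$$
*Suppose that $\beta^\top A^i\beta$ is constant in $s$ for $0\le i\le N-2$. Put $\bar f_s=\int f_{\beta(s),A(s),U}\,\pi(dU)$. There are constants $C$ and $y_1$, depending only on $r,N,C_1$, such that for $d\ge y_1\bar m$,*
$$\|\partial_s\bar f_s\|_1\le C\big(1+\rho^2\sqrt{\bar m}\,\epsilon^N\big).$$

*Proof.* For large $y_1$, (B6) shows that the covariance in (B7) is at least $I/(2C_1)$, so Lemma 2 applies. The two-sided Laplace transform of $f_U=f_{\beta,A,U}$ is
$$\mathcal L_U(T)=\exp\Big(\frac12\|T\|_F^2+\sum_l\beta_l\,h^\top u_l+\frac d2\sum_la_l\,u_l^\top Qu_l\Big).$$
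For a polynomial $P_U(T)$, write $\langle P\rangle=\int P_U(-\nabla)f_U\,\pi(dU)$. Its transform is $\int P_U\mathcal L_U\,d\pi$. All functions below are compactly supported mixtures of polynomials times Gaussian densities, so identities between them may be checked on their transforms. Define
$$E_j=\langle h^\top Q^jh/d\rangle,\qquad F_{l,j}=\langle h^\top Q^ju_l\rangle,\qquad G_{l,j}=\langle d\,u_l^\top Q^{j+1}u_l\rangle .$$
Differentiating $\mathcal L_U$ in $s$ gives
$$\partial_s\bar f_s=\sum_l\big(\dot\beta_lF_{l,0}+\tfrac12\dot a_lG_{l,0}\big). \tag{B8}$$

For a smooth, compactly supported vector field $g$, Gaussian integration by parts gives $\int u_l^\top g\,\varphi=d^{-1}\int(\operatorname{div}_{u_l}g)\,\varphi$. We apply this to $g=Q^jh\,\mathcal L_U\chi$ and to $g=d\,Q^{j+1}u_l\,\mathcal L_U\chi$. Since $\nabla_{u_l}\mathcal L_U=(\beta_lh+d\,a_lQu_l)\mathcal L_U$, we obtain
$$F_{l,j}=\beta_lE_j+a_lF_{l,j+1}+F'_{l,j},\qquad G_{l,j}=\beta_lF_{l,j+1}+a_lG_{l,j+1}+G'_{l,j}. \tag{B9}$$
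Here $F'_{l,j}$ and $G'_{l,j}$ have the transforms
$$\frac1{\mathcal Zd}\int(h^\top Q^j\nabla_{u_l}\chi)\,\mathcal L_U\varphi\,dU\qquad\text{and}\qquad \frac1{\mathcal Z}\int\big(\chi\operatorname{tr}Q^{j+1}+u_l^\top Q^{j+1}\nabla_{u_l}\chi\big)\mathcal L_U\varphi\,dU.$$
By Lemma 2 and (B6), for $j\le\bar m$,
$$\|E_j\|_1\le\sqrt{\bar m}\,(C\epsilon)^{j+1},\qquad \|F_{l,j}\|_1+\|G_{l,j}\|_1\le C\sqrt{\bar m}\,(C\epsilon)^j,$$
$$\|F'_{l,j}\|_1+\|G'_{l,j}\|_1\le(C\epsilon)^{j+1}.$$

Iterate (B9) until the index reaches $\bar m$. This yields
$$F_{l,0}=\beta_l\sum_{i=0}^{\bar m-1}a_l^iE_i+\mathcal R_l,\qquad G_{l,0}=\beta_l^2\sum_{i=1}^{\bar m-1}i\,a_l^{i-1}E_i+\mathcal R_l'.$$
After enlarging $C$ to absorb the powers of $a_l$, the remainders satisfy
$$\|\mathcal R_l\|_1+\|\mathcal R_l'\|_1\le\sum_{i<\bar m}(i+1)(C\epsilon)^{i+1}+C\bar m^{3/2}(C\epsilon)^{\bar m}.$$
Choose $y_1$ so large that $C\epsilon\le1/2$. The right side is then bounded by a constant. Substituting into (B8),
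$$\partial_s\bar f_s=\frac12\sum_{i=0}^{\bar m-1}\partial_s(\beta^\top A^i\beta)\,E_i+\mathcal R,\qquad\|\mathcal R\|_1\le C.$$
The terms with $i\le N-2$ vanish. For the others, $|\partial_s(\beta^\top A^i\beta)|\le\rho^2C^{i+1}$. After enlarging $y_1$ once more, their norms are dominated by a geometric series with sum at most $C\rho^2\sqrt{\bar m}\,\epsilon^N$. ∎

*Proof of Theorem 2.* Put $r=K+L$ and $N=2K+L$.

**Step 1: a path with matching moments.** Choose distinct $\sigma_1,\dots,\sigma_L\in\Gamma$. For $\lambda\in\mathbb R^K$ and $w\in(0,\infty)^r$, let
$$J=\operatorname{diag}(\lambda_1,\dots,\lambda_K,\sigma_1,\dots,\sigma_L).$$
Start from
$$\lambda_j=\max\Gamma+K+1-j,\qquad w_j^2=\frac{\min\Gamma}{4K}\quad(j\le K),\qquad w_{K+l}^2=\frac{\min\Gamma}{4L}\quad(1\le l\le L).$$
At this point, $|w|^2\le1/2$ and $J-ww^\top\succeq(\min\Gamma/2)I$.

Consider the map $(\lambda,w)\mapsto(w^\top J^iw)_{0\le i<N}$, from an open subset of $\mathbb R^N$ to $\mathbb R^N$. Its Jacobian is a confluent Vandermonde matrix with columns multiplied by nonzero numbers, so it is invertible. The inverse function theorem gives a smooth path $(\lambda(s),w(s))$, $0\le s\le s_0$, along which the moments of order at most $N-2$ are constant and the moment of order $N-1$ has derivative one.

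Every spike moves along this path. To see this, consider the monic polynomial of degree $N-1$
$$P_j(x)=(x-\lambda_j(0))\prod_{i\le K,\ i\ne j}(x-\lambda_i(0))^2\prod_{l\le L}(x-\sigma_l).$$
Differentiating $w^\top P_j(J)w$ at $s=0$ gives $1=w_j^2P_j'(\lambda_j)\dot\lambda_j$. After reducing $s_0$, we therefore have
$$|\lambda_j(s)-\lambda_j(0)|\ge c_3s\qquad(j\le K,\ 0\le s\le s_0). \tag{B10}$$

**Step 2: the parameters.** Take a diagonal $p\times p$ matrix with entries in $\{\min\Gamma,\max\Gamma\}$ and trace $p+O(1)$. One of these values, say $\sigma_0$, has multiplicity $d\ge p/2$. Write the matrix as $\operatorname{diag}(\sigma_0I_d,D)$. For $U$ in the support of $\pi$, define
$$\Sigma=\operatorname{diag}\big(\sigma_0I_d+U(J(s)-\sigma_0I_r)U^\top,\ D\big),\qquad b=\begin{pmatrix}\rho\,Uw(s)\\0\end{pmatrix}.$$
If $U$ has orthonormal columns, the $K$ largest eigenvalues of $\Sigma$ are the $\lambda_j(s)$, the others lie in $\Gamma$, and $(b^\top v_j)^2=\rho^2w_j(s)^2$.

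By (B6), every $U$ in the support is within $C/\sqrt d$ of a matrix with orthonormal columns. By the Weyl and Davis–Kahan inequalities, the eigenvalues and the $K$ leading eigenvectors then change by at most $C/\sqrt d$. Also, $\operatorname{tr}\Sigma=p+O(1)$. So $(\Sigma,b)\in\mathcal P(\Gamma)$ when $s_0$ and $c_0$ are small and $y_0$ and $n$ are large. The requirement on $c_0$ involves only $K$, $\min\Gamma$ and $\max\Gamma$. If $L=0$, the leading eigenspace is exactly the range of $U$, so the pair also belongs to $\mathcal P_0$.

**Step 3: the conditional experiment.** The law of $B$ does not depend on the parameters. Given $B$, the vector $Y_0$ and the last $p-d$ price series are independent of the remaining data, and their laws do not depend on $(s,U)$.

The remaining data form an $n\times d$ Gaussian matrix. Its mean is $\sqrt{\sigma_0}\,Z(U\beta)^\top$ and its covariance is $\sigma_0R\otimes(I+UAU^\top)+\eta^2I$, where
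$$Z_i=\int_0^{i/n}\gamma\,dB,\qquad R_{ii'}=\int_0^{\min(i,i')/n}\gamma_t^2\,dt,$$
$$\beta=\frac{\rho\,w}{\sqrt{\sigma_0}},\qquad A=\frac{J-\rho^2ww^\top}{\sigma_0}-I.$$
Multiplying on the left by $(\sigma_0R+\eta^2I)^{-1/2}$ gives the model (B7), with
$$\Phi=\sigma_0R(\sigma_0R+\eta^2I)^{-1},\qquad \theta=\sqrt{\sigma_0}\,(\sigma_0R+\eta^2I)^{-1/2}Z.$$

Let $R^0=(\min(i,i')/n)_{i,i'\le n}$. Then $C_0^{-2}R^0\preceq R\preceq C_0^2R^0$ and $E\,ZZ^\top=E\,R$. The $i$th largest eigenvalue of $R^0$ is
$$\Big(4n\sin^2\frac{(2i-1)\pi}{4n+2}\Big)^{-1}\le\frac{3n}{i^2}.$$
It follows that both $\operatorname{tr}\Phi$ and $E|\theta|^2$ are at most
$$C\sum_{i\le n}\min\Big\{1,\frac n{\eta^2i^2}\Big\}\le Cm_*.$$
Take $\bar m=C_2m_*$ for a large integer $C_2$, and take $y_0$ large. By Markov's inequality, (B1) then holds on an event of probability at least $3/4$ that depends only on $B$.

We check the other hypotheses of Lemma 3. Expanding $A^i$ shows that $\beta^\top A^i\beta$ is a polynomial in the numbers $w^\top J^{i'}w$ with $i'\le i$. It is therefore constant in $s$ for $i\le N-2$. By Step 1, $A+I$ is bounded below when $s_0$ is small.

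The eigenvalues of $A$ are simple. Indeed, $w$ is a cyclic vector for $J$, and hence for $A$. This holds on the compact rectangle $(s,\rho)\in[0,s_0]\times[0,1]$, so $A$ is diagonalized by orthogonal matrices whose derivatives in $s$ are bounded uniformly in $\rho$. The prior is invariant under right multiplication by orthogonal matrices, so this diagonalization does not change $\bar f_s$. Lemma 3 applies, with constants independent of $\rho$, $p$ and $n$.

**Step 4: testing.** Let $\mathbb P_s$ be the joint law of $B$ and the prices when $U$ is drawn from the prior. Integrating the bound of Lemma 3 over $[0,\delta]$ gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le\frac14+C\delta\Big(1+\rho^2\sqrt{m_*}\,(m_*/p)^{N/2}\Big).$$
Take $\delta=c_4r_N$, with $c_4\le s_0$ so small that the right side is at most $1/2$.

By (B10) and Step 2, the values of $\lambda_j(\Sigma)$ under the two priors are separated by at least $c_3\delta-C/\sqrt d$. Since $r_N\ge m_*^{-1/2}$ and $d\ge y_0m_*/2$, this is at least $c_3\delta/2$ after a final enlargement of $y_0$.

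The scale $\zeta\ge C_0^{-2}$ is a function of $B$. Any estimator of $\alpha_j=\zeta\lambda_j$ therefore defines a test between $\mathbb P_0$ and $\mathbb P_\delta$ that is correct whenever the estimation error is below $c_3\delta/(4C_0^2)$. The two error probabilities of any test sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\ge1/2$. One of them is at least $1/4$, which proves the theorem. ∎
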